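\documentclass{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\eps}{\epsilon}
\newcommand{\qEA}{q_{EA}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\stm}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Selection of the Replica Symmetry Breaking Solution by Weakly Driven Dynamics:\\ Spherical Models with a Monotone Power Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I consider the stationary dynamical mean-field equations of an arbitrary finite mixture of spherical $p$-spin interactions, not purely quadratic, at positive temperature and under a weak random drive. I study the solutions whose correlation function is non-negative, relaxes in a finite time and has a power spectrum that decreases with frequency. These properties are hypotheses: the existence of such solutions in the glass phase is not proved. No assumption is made on effective temperatures, marginality or the organization of time scales.
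I prove that, as the drive vanishes, the fluctuation-dissipation plot and the energy of these solutions converge to limits that do not depend on the drive. The limit is the unique solution of an obstacle problem, which is solved for every mixture and can have several steps and several continuous parts of replica symmetry breaking (RSB).
In an explicit class of models it is the marginal one-step solution between the dynamical temperature and a lower temperature $T_*$. Below $T_*$ it is the end point of the full RSB branch, where the first plateau disappears, as conjectured by Rizzo for aging dynamics.
The same hypotheses imply dynamic ultrametricity, and a relaxation time that grows faster than any inverse power of the drive whenever the limit has a continuous part.
\end{abstract}
\maketitle

\section{Introduction}

Below the dynamical temperature $T_d$ a mean-field spin glass does not equilibrate. The theory of Cugliandolo and Kurchan (CK) \cite{CK93,CK94} describes its slow motion by a function $X(q)$, the factor by which the Fluctuation-Dissipation Theorem (FDT) is violated when the correlation equals $q$. This function solves the same equations as a Replica-Symmetry-Breaking (RSB) order parameter, except that the free energy is not extremized with respect to the breaking points. One is left with whole branches of solutions and has to decide which one the dynamics chooses. In the pure spherical $p$-spin model the accepted answer is the marginal one-step (1RSB) solution \cite{CHS93,CK93}. Marginality cannot be the general rule, because every point of a full RSB (FRSB) branch is marginal.

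Rizzo \cite{Rizzo13} found that the 1RSB branch has a FRSB continuation only below a temperature $T_*<T_d$, and that this continuation stops when the first plateau of the Parisi function shrinks to a point. He conjectured that the dynamics follows the marginal 1RSB solution above $T_*$ and this end point below it, and that relaxation becomes logarithmically slow at $T_*$. The conjecture was not derived from the dynamical equations, and spherical models were proposed as a testing ground.

These models have many RSB phases \cite{CL07}. The most complete dynamical picture is due to Lang, Citro, Leuzzi and Ricci-Tersenghi \cite{Lang26}, who solved the asymptotic CK equations of the $(p+s)$ models at zero temperature. They found one-step, two-step, continuous and mixed solutions, including one of the type predicted in \cite{Rizzo13}. Their analysis assumes that each time scale has its own temperature, that different scales are ultrametric, and that the solution of highest energy is selected.

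There are two standard ways to probe the slow motion. One is aging after a quench. The other is to make the system stationary by a weak drive, which is then sent to zero \cite{CKLP97,BBK00,BBK01}. In the driven case the CK solution has been obtained from an ansatz and confirmed numerically, both for the pure model \cite{BBK00} and for a model with a continuous transition \cite{BBK01}. Rigorous results include the derivation of the dynamical equations \cite{BDG06}, their high temperature behavior \cite{DGM07}, the threshold energy of pure models at low temperature \cite{Sellke24}, and the dynamics of non-reciprocally coupled models \cite{AB26}. None of them gives a selection rule for mixtures.

In this paper I derive such a rule from the exact stationary equations of the driven problem. I consider solutions whose correlation is non-negative, has a finite relaxation time, and has a power spectrum decreasing with frequency. For these solutions, for every finite non-quadratic mixture and every $T>0$, I prove the following as the drive vanishes:
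\begin{itemize}
\item Each time scale acquires a single effective temperature, and slower scales are at least as hot as faster ones.
\item The fluctuation-dissipation plot converges. Its slope $X(q)$ is the unique solution of an obstacle problem, and can be constructed in finitely many steps.
\item $X(q)$ cannot jump at a positive overlap where a continuous part begins. This is the general form of the end-point criterion, and in an explicit class of models it gives exactly the solutions proposed in \cite{Rizzo13}.
\item Two values of the correlation are reached on infinitely separated time scales if and only if there is a point of contact with the obstacle between them. Along a continuous part the separation grows faster than any inverse power of the drive.
\end{itemize}
The scope of these results is limited in two ways:
\begin{itemize}
\item They concern stationary solutions of the spherical mean-field equations. Nothing is proved about aging, about the approach to stationarity, or about Ising spins.
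\item The properties required of the solutions are hypotheses. I have not proved that solutions with these properties exist below $T_d$ for arbitrarily weak drives. The results on the obstacle problem itself are unconditional.
\end{itemize}

Section \ref{general} contains the definitions and the statements. In section \ref{onset} I show how effective temperatures arise. Section \ref{structure} solves the obstacle problem, and section \ref{limit} shows that the dynamics converges to its solution. Section \ref{models} treats the models with a temperature $T_*$, and section \ref{conclusions} concludes.

\section{1RSB, FRSB and Weakly Driven Dynamics}
\label{general}

\subsection{Stationary states}

The Hamiltonian is a centered Gaussian function on the sphere $\sum_i s_i^2=N$ with covariance $N\xi(s\cdot s'/N)$. Throughout the paper
\beq
f(q)\equiv\xi'(q)=\sum_{k=1}^{P}f_kq^k\, ,\qquad f_k\geq0\, ,\quad f_P>0\, ,\quad P\geq2\, .
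\eeq
The spins follow Langevin dynamics at a fixed temperature $T>0$. The drive is an additional centered Gaussian force, independent from site to site, whose power spectrum along the trajectory is an even function $\Delta(\omega)\geq0$.

Write the correlation as $C(t)=\int S(\omega)e^{i\omega t}d\omega$, where $S$ is an even probability density. Let $R(t)$ be the response and $\hat R(z)=\int_0^\infty e^{-zt}R(t)dt$. The stationary mean-field equations \cite{BBK00,BBK01} are
\begin{align}
\dot R(t)&=-\mu R(t)+\int_0^t\Sigma(t-u)R(u)\,du\, , & \Sigma&=f'(C)R\, ,\quad R(0)=1\, ,\label{eqR}\\
S(\omega)&=|\hat R(i\omega)|^2D(\omega)\, , & D&=\frac T\pi+\sum_kf_kS^{*k}+\Delta\, ,\label{eqS}
\end{align}
where $\mu$ is the spherical multiplier and $S^{*k}$ is the $k$-fold convolution. I take these equations as the definition of the problem. The integrated response and the energy are
\beq
\Phi(t)=\int_0^tR(u)\,du\, ,\qquad E=-\int_0^\infty f(C(t))R(t)\,dt\, .
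\eeq

\stm{Definition}{A relaxational state with drive at most $\eps$ is a solution of (\ref{eqR}) and (\ref{eqS}), for some $\Delta\geq0$ with $\int\Delta\leq\eps$, such that $C\geq0$, $S$ is bounded, $\int_0^\infty(1+t)|R|\,dt<\infty$, and $S$ is non-increasing on $(0,\infty)$.}

The drive is otherwise arbitrary and may depend on the solution. It can be an external noise with any spectrum, or the non-conservative random force of \cite{CKLP97,BBK00,BBK01}, for which $\Delta=\eps S^{*k}$. The bounds on $S$ and $R$ say that the relaxation time is finite, and they need not be uniform in $\eps$. The monotonicity of $S$ is the substantial hypothesis. It holds whenever $C$ is a superposition of decaying exponentials with positive weights, as it is in equilibrium \cite{GS95}, or of Gaussians.

\subsection{The obstacle problem}

Let $X$ be the distribution function of a probability measure $dX$ on $[0,1)$, and put
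\beq
\chi(q)=\frac1T\int_q^1X(u)\,du\, ,\qquad g(q)=\int_0^q\frac{du}{\chi(u)^2}\, .
\label{chig}
\eeq
The obstacle problem is to find $X$ such that
\beq
g\geq f\ \text{ on }[0,1)\, ,\qquad dX\text{ is supported on }\ \cC\equiv\{q:g(q)=f(q)\}\, .
\label{obstacle}
\eeq
I call $\cC$ the contact set. The second condition is the usual replica equation for the overlaps. The first one takes the place of the equation for the breaking points. In equilibrium one requires instead that $\int_0^q(g-f)$ be minimal on the support of $dX$ \cite{CS92,Talagrand06}, which is an obstacle problem with one more integration \cite{JT17}.

The solution is expressed through $\ell(q)=f'(q)^{-1/2}$ and
\beq
y(a,b)=\frac{\sqrt{f'(b)}}{f(b)-f(a)}-\frac1{(b-a)\sqrt{f'(b)}}\, ,\qquad Y(b)=\max_{0\leq a\leq b}y(a,b)\, ,
\label{yab}
\eeq
where $y(b,b)=-\ell'(b)>0$ by continuity. Let $\qEA$ be the largest maximizer of $f(q)-T^2q/(1-q)$ on $[0,1)$. It is positive for $T<T_d$, where $T_d^2=\sup_q(1-q)f(q)/q$.

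\stm{Theorem 1}{For every $f$ and every $T>0$ the problem (\ref{obstacle}) has exactly one solution. Its contact set is a finite union of points and closed intervals, and its largest element is $\qEA$. One has $X=1$ on $[\qEA,1]$ and $X(b^-)=TY(b)$ for every $b\in\cC$ with $b>0$. Inside an interval of $\cC$ the function $X=-T\ell'$ is strictly increasing. At the lower end of such an interval $X$ is continuous, unless that end is $q=0$.}

To measure time scales, define $\tau(q)$ for $0<q<1$ as the time over which the correlation averages to $q$:
\beq
\int_0^\infty C(t)\,e^{-t/\tau(q)}\frac{dt}{\tau(q)}=q\, .
\eeq
The left side is strictly decreasing in $\tau$, see eq. (\ref{qG}) below. The main result is the following.

\stm{Theorem 2}{Fix $f$ and $T>0$, and let $X$, $\chi$ and $\cC$ be given by Theorem 1. For any sequence of relaxational states with drives at most $\eps_n$, where $0<\eps_n\to0$, the following statements hold.

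(i) The fluctuation-dissipation plot and the energy converge:
\beq
\sup_{t\geq0}\big|\Phi_n(t)-\chi(C_n(t))\big|\to0\, ,\qquad E_n\to-\frac1T\int_0^1f(q)X(q)\,dq\, .
\eeq

(ii) Let $0<q_1<q_2<1$. The ratio $\tau_n(q_1)/\tau_n(q_2)$ stays bounded if $[q_1,q_2]$ does not meet $\cC$, and tends to infinity if it does.

(iii) If moreover $[q_1,q_2]\subset\cC$, then $\eps_n^{\,\gamma}\,\tau_n(q_1)/\tau_n(q_2)\to\infty$ for every $\gamma>0$.}

Statement (ii) is dynamic ultrametricity in the form proposed in \cite{BBK01}. A growth faster than any power was observed numerically in the same work, for a model with a continuous transition.

\subsection{The temperature $T_*$ and the end point of the FRSB branch}

In a spherical model the FRSB branch of \cite{Rizzo13} is explicit. Its elements are labeled by the height $q_m$ of the first plateau of the Parisi function, which is the inverse of $X$:
\beq
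X(q)=\begin{cases}m\equiv Ty(0,q_m) & 0\leq q<q_m\, ,\\ -T\ell'(q) & q_m\leq q<\qEA\, ,\\ 1 & \qEA\leq q\, .\end{cases}
\label{branch}
\eeq
They all satisfy $g=f$ on $[q_m,\qEA]$, and $q_m=\qEA$ gives the marginal 1RSB solution. The length of the first plateau is the jump $-T\ell'(q_m)-m$ of $X$ at $q_m$.

\stm{Corollary}{Suppose that $f'(0)=0$, that $\ell$ is convex on $(0,q_I)$ and concave on $(q_I,1)$ for some $q_I$, and that $y(0,1)<-\ell'(1)$. Then the equation $y(0,q)=-\ell'(q)$ has a unique root $q_*\in(0,1)$, and $T_*=(1-q_*)\sqrt{f'(q_*)}$ lies in $(0,T_d)$. The solution of (\ref{obstacle}), and hence the limit of any sequence of relaxational states with vanishing drive, is

(a) the marginal 1RSB solution, if $T_*\leq T<T_d$;

(b) the solution (\ref{branch}) with $q_m=q_*$, whose first plateau has zero length, if $0<T<T_*$.}

The class is not empty, as I show in section \ref{models}. By Theorem 2, above $T_*$ the whole decay below $\qEA$ takes place on one time scale. Below $T_*$ each value of the correlation in $(q_*,\qEA)$ has a scale of its own.

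\section{The Onset of Effective Temperatures}
\label{onset}

The idea is to regard the frequency-dependent temperature as the solution of a heat conduction problem on the frequency axis. The drive injects heat, the interactions transport it, and the thermal bath absorbs it. The equation is similar to the kinetic equations of wave turbulence \cite{ZLF92}, and a time-domain relative of it appears in \cite{Horner96}. The key observation is that its conductances are non-negative when $S$ is monotone, so that a maximum principle holds.

From now on $\eps\leq1$. The letters $K$ and $c$ denote positive constants that do not depend on $n$, and the index $n$ is often omitted. I use the notation
\beq
\nu(d\omega)=2S(\omega)d\omega\ \text{ on }(0,\infty)\, ,\qquad Q(z)=\nu((0,z])\, ,\qquad\rho(z)=zS(z)\, ,\qquad p_z(\omega)=\frac{z^2}{z^2+\omega^2}\, .
\eeq
Since $S$ is monotone, $Q$ is concave, $\rho\leq1/2$ and $\rho(z)\leq\nu([z/2,z])$. In particular $\sum_j\rho(2^j)\leq1$.

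\subsection{The conduction equation}

Define
\beq
A(\omega)=\frac1{\pi\omega}\int_0^\infty R(t)\sin\omega t\,dt\, ,\qquad\beta(\omega)=\frac{A(\omega)}{S(\omega)}\, ,\qquad v=\frac1T-\beta\, ,
\eeq
and define $A_\Sigma$ from $\Sigma$ as $A$ is defined from $R$. The FDT corresponds to $\beta=1/T$. Eq. (\ref{eqR}) gives $1/\hat R(z)=z+\mu-\hat\Sigma(z)$ for ${\rm Re}\,z\geq0$. Thus $S>0$, and taking the imaginary part at $z=i\omega$ and using (\ref{eqS}) we get
\beq
\beta D=1/\pi+A_\Sigma\, .
\label{betaD}
\eeq
In particular $\beta$ is bounded.

Call a function unimodal if it is even, non-negative, integrable and non-increasing on $(0,\infty)$. A convolution of unimodal functions is unimodal \cite{Wintner38}. For unimodal $V$ and even $h$ let
\beq
\cK_Vh(\omega)=\frac{[V*(\omega h)](\omega)}\omega=\int_0^\infty\frac{\omega'}\omega\big[V(\omega-\omega')-V(\omega+\omega')\big]h(\omega')\,d\omega'\, .
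\eeq
The kernel is non-negative, and $\cK_{V*V'}=\cK_V\cK_{V'}$. Put $F=\sum_{k\geq2}f_kS^{*k}$ and $W=\sum_{k\geq2}kf_kS^{*(k-1)}$. The definition of $\Sigma$ gives $A_\Sigma=f_1A+\cK_WA$. The identity $\omega S^{*k}=kS^{*(k-1)}*(\omega S)$ gives $F=\cK_WS$. Let $J$ be the integral operator on $(0,\infty)$ with kernel
\beq
J(\omega,\omega')=\frac{\omega'}\omega\big[W(\omega-\omega')-W(\omega+\omega')\big]S(\omega')\geq0\, .
\eeq
Then $J1=F$, and $\omega^2S(\omega)J(\omega,\omega')$ is symmetric. Eq. (\ref{betaD}) takes the two equivalent forms
\beq
(T/\pi+F+\Delta)\beta=1/\pi+J\beta\, ,\qquad(T/\pi+F)v-Jv=\Delta\beta\, .
\label{kin}
\eeq

\stm{Lemma 1}{In a relaxational state $R\geq0$, $0\leq\beta\leq1/T$, $c\leq\hat R(0)\leq1/T$, $D\leq K(1+\omega^2)S$, and
\beq
\int\omega^2v\,d\nu\leq K\eps\, .
\label{balance}
\eeq}

\pf
Since $f'(C)\geq0$, Picard iteration of (\ref{eqR}) gives $R\geq0$. Since $F$ is bounded, the map $\beta\mapsto(1/\pi+J\beta)/(T/\pi+F+\Delta)$ is a contraction in the supremum norm. It preserves the functions with values in $[0,1/T]$, so its fixed point is one of them. By Parseval's identity
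\beq
\hat R(z)=\int(1-p_z)\beta\,d\nu\, ,\qquad\Phi(t)=\int(1-\cos\omega t)\beta\,d\nu\, ,
\label{KK}
\eeq
and therefore $\hat R(0)\leq1/T$.

Multiplying (\ref{eqR}) by $R$ and integrating gives $(\mu-\hat\Sigma(0))\int R^2\leq1/2$, that is $\int R^2\leq\hat R(0)/2$. Integrating (\ref{eqS}) then gives $1\leq T\hat R(0)+(f(1)+1)\hat R(0)^2$, so $\hat R(0)\geq c$. It follows that $\mu=1/\hat R(0)+\hat\Sigma(0)\leq K$ and $|1/\hat R(i\omega)|\leq|\omega|+K$, which is the bound on $D$.

Finally $|\omega\hat R(i\omega)|\leq1+\int|\dot R|\leq K$. Hence $\omega^2S\beta\leq K$, and $\int\omega^2SF\leq K\int DF<\infty$. Multiply the second equation in (\ref{kin}) by $\omega^2S$ and integrate. The terms $Fv$ and $Jv$ cancel by symmetry, and (\ref{balance}) remains.
\epf

\stm{Lemma 2}{One has $W(\omega)+F(\omega)\leq KS(\omega/P)$. For $0<\omega<\alpha<\alpha'$,
\beq
\int_\alpha^{\alpha'}J(\omega,\omega')\,d\omega'\leq2\alpha'S(\alpha)\big[W(\alpha-\omega)-W(\alpha'+\omega)\big]\, .
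\label{upper}
\eeq
For every $\eta>0$ there is $c_\eta>0$ such that, if $Q(z)\geq\eta$ and $\rho(z/4P)\leq c_\eta$, then
\beq
\int_{z/2}^\infty J(\omega,\omega')\,d\omega'\geq c_\eta\,zS(z)^2\qquad\text{for }0<\omega\leq z/4\, .
\label{escape}
\eeq}

\pf
If $k$ frequencies add up to $\omega$, one of them is at least $\omega/k$. Hence $S^{*k}(\omega)\leq kS(\omega/k)$, which gives the first claim. The integral of $W(\omega'-\omega)-W(\omega'+\omega)$ over $\omega'\in[\alpha,\alpha']$ equals $\int_{\alpha-\omega}^{\alpha+\omega}W-\int_{\alpha'-\omega}^{\alpha'+\omega}W$, which gives (\ref{upper}).

For (\ref{escape}) put $S_1=\min(S,S(z))$ and $V=(S^{*(P-2)}-S^{*(P-2)}(z/4))_+$. If $P=2$ let $V$ be the Dirac mass. The function $W-Pf_PV*S_1$ is a sum of convolutions of unimodal functions. So the integral in (\ref{escape}) is at least $Pf_P\cK_V\cK_{S_1}h(\omega)$, where $h=S_1{\bf 1}_{|\omega|\geq z/2}$.

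The kernel of $\cK_{S_1}$ vanishes for $\omega+\omega'\leq z$. Therefore on $(0,z/2]$
\beq
\cK_{S_1}h=\cK_{S_1}S_1=\tfrac12S_1*S_1\geq\tfrac12zS(z)^2\, .
\eeq
For $\omega\leq z/4$ the kernel of $\cK_V$ is supported in $(0,z/2]$ and has total mass $\int V$. This mass is at least $Q(z/4P)^{P-2}-K\rho(z/4P)$, and $Q(z/4P)\geq\eta/4P$ by concavity.
\epf

\subsection{A maximum principle at a single scale}
\label{blowup}

Say that a frequency $z$ is $B$-regular if
\beq
\rho(zx)\leq B\rho(z)\max(x^{-3/4},x^{1/4})\ \text{ for all }x>0\, ,\qquad Q(z)\geq1/B\, ,\qquad\rho(z)\geq z^{1/4}\, .
\label{regular}
\eeq
Most of the spectral weight at low frequency sits at regular scales. Indeed, if $2^j$ violates the first condition then $\rho(2^j)\leq KB^{-1}\sum_i2^{-|i-j|/4}\rho(2^i)$. Summing over $j$ and adding the scales that violate the other two conditions, we find
\beq
\sum_{2^j\leq z_0,\ 2^j\text{ not $B$-regular}}\rho(2^j)\leq K/B+Kz_0^{1/4}\, .
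\label{irregular}
\eeq

Consider now a sequence of states as in Theorem 2. A regular sequence is a sequence $z_n\to0$ such that $z_n$ is $B$-regular for the $n$-th state, with $B$ fixed. Rescale by
\beq
s_n(x)=\frac{S(z_nx)}{S(z_n)}\, ,\qquad w_n(x)=\frac{W(z_nx)}{S(z_n)}\, ,\qquad J_n(x,x')=\frac{J(z_nx,z_nx')}{S(z_n)^2}\, .
\eeq
Both $s_n$ and $w_n$ are monotone and bounded by $K\max(x^{-7/4},x^{-3/4})$. Along a subsequence they converge pointwise to functions $s$ and $w$, and $\rho(z_n)$ converges. Let $x_0=\sup\{x:s(x)>0\}\in[1,\infty]$. I will use four facts.

(A) {\it Upper bounds.} Summing (\ref{upper}) over dyadic intervals gives $\int_L^\infty J_n(x,x')dx'\leq KL^{-1/2}$ for $L\geq\max(1,2x)$. Moreover, let $\theta>0$ and let $\Psi$ be bounded, Lipschitz and constant near $0$. Then for $x$ in a bounded set
\beq
\int_{|x'-x|\geq\theta}J_n(x,x')\,dx'\leq K_\theta\, ,\qquad\int J_n(x,x')|\Psi(x')-\Psi(x)|\,dx'\leq K_\Psi\, .
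\eeq
For $x$ close to $0$ this follows from (\ref{upper}). For the other $x$ it follows from the bound $J_n\leq Kx'^{-3/4}|x-x'|^{-7/4}$, valid for bounded $x'$.

(B) {\it If $\lim\rho(z_n)>0$, then $x_0=\infty$ and $xs(x)\to0$ at infinity.} Lemma 1 gives $S\geq cS^{*P}$ at low frequency, and $S^{*P}(3\omega/2)\geq c\rho(\omega)^{P-1}S(\omega)$. So $s(x)>0$ implies $s(3x/2)>0$. The second claim holds because $s$ is monotone and integrable.

(C) {\it For large $n$ and $x\leq1/4$ one has $\int_{1/2}^\infty J_n(x,x')dx'\geq c$.} If $\rho(z_n)\to0$, apply (\ref{escape}) at $z_n$. Otherwise apply it at a large fixed multiple of $z_n$, which is allowed by (B).

(D) {\it Lower bounds.} Let $x_n\to0$. By (A) and (C), the measures $J_n(x_n,x')dx'$ on $[1/2,\infty)$ have a non-zero weak limit along a subsequence. Let $a$ be a point of its support. By (\ref{upper}), $a\leq x_0$ and $w(\alpha)>w(\alpha')$ whenever $\alpha<a<\alpha'$. Hence, for large $n$, $J_n$ is bounded away from zero on each compact subset of
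\beq
\Omega_a=\{(x,x'):\ |x-x'|<a<x+x',\ \ x'<x_0\}\, .
\eeq

Say that a sequence of non-decreasing functions $U_n$ is flat at $z_n$ if $U_n(Lz_n)-U_n(z_n/L)\to0$ for every $L>1$.

\stm{Lemma 3}{Let $z_n$ be a regular sequence. Let $u_n:(0,\infty)\to[0,1/T]$ satisfy $Ju_n-Fu_n\geq-1$ on $(0,L_nz_n]$, where $L_n\to\infty$, and put $U_n(z)=\sup_{(0,z]}u_n$.

(i) If $U_n$ is flat at $z_n$, then $\int_0^2|u_n(z_nx)-U_n(z_n)|\min(1,s_n(x))\,dx\to0$.

(ii) If $\rho(z_n)\geq c$ and $u_n(z_n\,\cdot)$ converges weakly to a constant, then $U_n$ is flat at $z_n$.}

\pf
We may pass to subsequences. Write $u_n(x)$ for $u_n(z_nx)$. Since $z_nS(z_n)^2\geq z_n^{-1/2}$, the hypothesis becomes
\beq
\int J_n(x,x')\big[u_n(x')-u_n(x)\big]dx'\geq-z_n^{1/2}\qquad(x\leq L_n)\, .
\label{sub}
\eeq
As in the theory of viscosity solutions \cite{BP88}, let $\bar u(x)=\limsup_{n\to\infty,\,x'\to x}u_n(x')$ for $x\geq0$. This function is upper semicontinuous. Choose the subsequence so that the hypographs of $u_n$ converge. Then every $x$ is the limit of points $x_n$ with $u_n(x_n)\to\bar u(x)$.

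I claim that if $\bar u$ attains its global maximum $u_*$ at $x=0$, then $u_n\to u_*$ in measure on bounded subsets of $(0,x_0)$. Flatness implies that the maximum is attained at $0$ and that $U_n(z_n)\to u_*$, so the claim gives (i).

The first step is to show that for any $x\geq0$ with $\bar u(x)=u_*$ there are points $x_n\to x$ such that
\beq
\int_{|x'-x|\geq\theta}J_n(x_n,x')\,|u_*-u_n(x')|\,dx'\to0\qquad\text{for all }\theta>0\, .
\label{spread}
\eeq
Fix a small $\theta$. Take a Lipschitz function $\Psi$ with values in $[0,1]$, equal to $0$ near $x$ and to $1$ at distance at least $\theta/2$ from $x$. Fix also $\kappa>0$ and a large $L$. The supremum $\sigma_n$ of $u_n-\kappa\Psi$ on $(0,L]$ tends to $u_*$. For each $n$ the total mass of $J_n(x,\cdot)$ is bounded in $x$. So we can choose $x_n$ at which the supremum is attained up to an error that is $o(1)$ even after multiplication by this mass. For large $n$ we have $|x_n-x|<\theta/2$. By (\ref{sub}) and (A),
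\beq
\int_0^LJ_n(x_n,x')\big[\sigma_n-u_n(x')+\kappa\Psi(x')\big]dx'\leq KL^{-1/2}+K_\Psi\kappa+o(1)\, .
\eeq
The integrand is non-negative. Using (A) again, the integral in (\ref{spread}) is at most $KL^{-1/2}+K_\theta\kappa+o(1)$. Now let $\kappa\to0$ and $L\to\infty$, and then $\theta\to0$, along a diagonal sequence. This proves (\ref{spread}).

Apply (\ref{spread}) at $x=0$, and let $a$ be the point given by (D) for the resulting $x_n$. Every neighborhood of $a$ has positive limiting mass, so $\bar u(a)=u_*$. Next suppose that $a\leq x\leq x_0$ and $\bar u(x)=u_*$. By (\ref{spread}) and (D), $u_n\to u_*$ in measure on $(x-a,\min(x+a,x_0))$, and so $\bar u=u_*$ on the closure of this interval. Taking $x=a,2a,\dots$ in turn proves the claim.

For (ii), let $u_\infty$ be the weak limit. Fix $x>0$ and take $x_n\to x$ with $u_n(x_n)\to\bar u(x)$. By Lemma 2 the total mass of $J_n(x_n,\cdot)$ is at most $Ks_n(x_n/P)/\rho(z_n)$, which is now bounded. By upper semicontinuity, the region $|x'-x|<\theta$ contributes to (\ref{sub}), in the limit, at most a quantity that vanishes with $\theta$. Outside this region $J_n(x_n,\cdot)$ converges in $L^1$, and by (B) and (D) its limiting mass stays bounded below as $\theta\to0$. Hence $\bar u(x)\leq u_\infty$. The inequality $\bar u(0)>u_\infty$ would now contradict the claim. Thus $\bar u\leq u_\infty$ everywhere, and $U_n(z_nx)\to u_\infty$ for every $x>0$.
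\epf

Flat scales are found by counting. Let $\cZ_n$ be a set of dyadic scales with $|\cZ_n|\to\infty$, and let $l_n=\lfloor|\cZ_n|^{1/2}\rfloor$. If the $U_n$ are non-decreasing and uniformly bounded, then
\beq
\sum_{z\in\cZ_n}\big[U_n(2^{l_n}z)-U_n(2^{-l_n}z)\big]\leq Kl_n\, .
\label{count}
\eeq
So $U_n$ is flat at some $z_n\in\cZ_n$, and $z_n$ can be chosen outside the $l_n$ largest elements.

\subsection{Comparison of different scales}

Let
\beq
M(z)=\sup_{0<\omega\leq z}\beta(\omega)\, .
\eeq
By (\ref{kin}), $J\beta-F\beta\geq-1/\pi$, so Lemma 3 applies to $\beta$ and $M$. The next lemma uses the weakness of the drive. It shows that two scales can have different temperatures only if they are very far apart.

\stm{Lemma 4}{Let $z_1<z_2$ depend on $n$, with $z_2\to0$, $\rho(z_2/P)\to0$ and $\eps/[z_1S(4z_2)]^3\to0$. Let $\cZ$ be a set of $B$-regular dyadic scales in $[z_1,z_2]$, with $B$ fixed and $|\cZ|\to\infty$. Then $M(\min\cZ)-M(z_1)\to0$.}

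\pf
Let $h$ vanish beyond $z_2$ and solve $(T/\pi+F)h-Jh=\Delta\beta$ on $(0,z_2]$. It is obtained by monotone iteration from zero, and comparison with (\ref{kin}) gives $0\leq h\leq v$. Multiplying the equation by $\omega^2S$ and using the symmetry of the kernel,
\beq
\int_0^{z_2}\omega^2S(\omega)h(\omega)\int_{z_2}^\infty J(\omega,\omega')\,d\omega'\,d\omega\leq\int_0^{z_2}\omega^2S\Delta\beta\,d\omega\leq Kz_2\eps\, .
\eeq
By (\ref{escape}) at $z=4z_2$, the inner integral is at least $cz_2S(4z_2)^2$. Hence $\inf_{(0,z_1]}h\leq K\eps/[z_1S(4z_2)]^3\to0$.

Put $u=v-h$ and $U(z)=\sup_{(0,z]}u$. We have just shown that $U(z_1)\geq1/T-M(z_1)-o(1)$. On $(0,z_2]$ one has $Ju-Fu=Tu/\pi\geq0$. By (\ref{count}) applied to $M+U$, there is $z\in\cZ$ with $z_2/z\to\infty$ at which $M$ and $U$ are both flat. By Lemma 3(i), $\beta(zx)-M(z)$ and $u(zx)-U(z)$ tend to zero in measure for $x\in(0,1)$. Since $\beta+u\leq1/T$, we get $M(z)\leq1/T-U(z)+o(1)\leq M(z_1)+o(1)$.
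\epf

\stm{Lemma 5}{If $z_n$ is a regular sequence of dyadic scales with $\rho(z_n)\geq c$, then $M$ is flat at $z_n$.}

\pf
Pass to a subsequence as in section \ref{blowup}. There are two cases.

Suppose first that $s(x)\leq Kx^{-7/4}$ for $x\geq1$. Write (\ref{sub}) for $\beta_n(x)=\beta(z_nx)$, multiply by $x^2s_n\beta_n$ and integrate over $(0,L)$. By symmetry
\beq
\frac12\int_0^L\!\!\int_0^Lx^2s_n(x)J_n(x,x')\big[\beta_n(x)-\beta_n(x')\big]^2dx'dx\leq\frac1{T^2}\int_0^L\!\!\int_L^\infty x^2s_n(x)J_n(x,x')\,dx'dx+o(1)\, .
\eeq
On the right, the part with $x'\leq2L$ is at most $K\int_L^{2L}x^2s_n(x)s_n(x/P)dx$, by symmetry and Lemma 2. Its limit is at most $KL^{-1/2}$. For the part with $x'>2L$, sum (\ref{upper}) over dyadic intervals and use dominated convergence. Its upper limit is at most $KL^{5/4}L^{-5/2}$. Since $L$ is arbitrary and the left side increases with $L$, the left side tends to zero for every $L$. By (B) and (D), any weak limit of $\beta_n$ takes the same value at $x$ and $x'$ for almost all $(x,x')\in\Omega_a$. It is therefore constant near every $x>0$, hence constant, and Lemma 3(ii) applies.

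Suppose instead that $x^{7/4}s(x)$ is unbounded. For large $L$ choose a dyadic $x$ that maximizes the bounded function $xs(x)\min(x,L)^{3/4}$ among dyadic points, up to a factor two. As $L\to\infty$ these points tend to infinity. We obtain dyadic points $x_1<x_2<\cdots$ such that
\beq
x\,s(x_ix)\leq2s(x_i)\max(x^{-3/4},1)\qquad\text{for all dyadic }x\, .
\eeq
For fixed $i$ and large $n$ the scale $z_nx_i$ is regular, with a constant independent of $i$. Indeed the first condition in (\ref{regular}) holds for $x$ in any compact subset of $(0,\infty)$ by convergence and monotonicity, and for the remaining $x$ because $\rho\leq1/2$. Now fix $L$ and apply Lemma 4 with $z_1=z_n/L$, $z_2=z_nx_{2i_n}$ and $\cZ=\{z_nx_i:i_n\leq i\leq2i_n\}$. By (B), its hypotheses hold if $i_n\to\infty$ slowly enough. It gives $M(z_nx_{i_n})-M(z_n/L)\to0$.
\epf

We can now show that, on almost all of the spectral weight, $\beta$ is close to a non-decreasing function that is constant on each scale.

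\stm{Proposition}{For a sequence of relaxational states with $\eps_n\to0$, and for every $L>1$,
\beq
\int\big[M(\omega)-\beta(\omega)\big]d\nu\to0\, ,\qquad\int\big[M(L\omega)-M(\omega/L)\big]d\nu\to0\, .
\label{key}
\eeq}

\pf
The sum of the two integrands is at most $v(\omega)+v(\omega/L)$. By (\ref{balance}) and the monotonicity of $S$, the frequencies $\omega\geq\eps^{1/4}$ contribute at most $KL^3\eps^{1/2}$. For dyadic $z\leq\eps^{1/4}$, the interval $[z,2z]$ contributes at most $K\rho(z)e(z)$, where
\beq
e(z)=M(2Lz)-M(z/L)+\int_1^2|M(z)-\beta(zx)|\frac{S(zx)}{S(z)}dx\, .
\eeq
Suppose that (\ref{key}) fails. Then for some $\kappa>0$, along a subsequence, the scales with $e(z)\geq\kappa$ have total weight $\sum\rho(z)\geq\kappa$. By (\ref{irregular}), for a large fixed $B$ the $B$-regular ones among them have weight at least $\kappa/2$. If their number is unbounded, $M$ is flat at one of them by (\ref{count}). If it is bounded, one of them has $\rho\geq c$, and $M$ is flat there by Lemma 5. In both cases Lemma 3(i) gives $e\to0$ at that scale, a contradiction.
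\epf

\section{The Structure of the Selected Solution}
\label{structure}

This section proves Theorem 1 and does not use the dynamics. Note that $\ell''$ has the sign of $3f''^2-2f'f'''$. This polynomial has leading coefficient $P^2(P^2-1)f_P^2$, so $\ell''$ has finitely many zeros.

{\it The contact set.} Let $X$ be a solution. Then $\chi$ is concave, it is affine on each gap of $\cC$, and $\chi\leq(1-q)/T$. The function $g(q)-T^2q/(1-q)$ is therefore non-decreasing, so $g\to\infty$ at $q=1$ and $\cC$ has a largest element. This function is constant from that element on, and $g>f$ beyond it. Hence that element is the largest maximizer of $f(q)-T^2q/(1-q)$, namely $\qEA$.

At a contact point $b>0$ we have $g'(b)=f'(b)$, that is $\chi(b)=\ell(b)$. This is the marginality condition. On a gap $(a,b)$ between two positive contact points, $\chi$ is thus a chord of $\ell$, and $\int_a^b(\chi^{-2}-\ell^{-2})=0$. So the gap contains a zero of $\ell''$. It follows that $\cC$ has finitely many gaps. Inside an interval of $\cC$ we have $\chi=\ell$, so $X=-T\ell'$. This is non-decreasing and nowhere locally constant, hence strictly increasing.

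{\it The slope at a contact point.} Let $b>0$ be in $\cC$ and let $y_-=X(b^-)/T$. By concavity, $\chi(q)\leq\ell(b)+y_-(b-q)$ for $q<b$. So for every $a<b$
\beq
f(b)-f(a)\ \geq\ g(b)-g(a)\ \geq\ \frac{b-a}{\ell(b)\,[\ell(b)+y_-(b-a)]}\, .
\label{slope}
\eeq
This says that $y_-\geq y(a,b)$, with equality if and only if $a\in\cC$ and $\chi$ is affine on $[a,b]$. If $b$ is the upper end of a gap, equality holds at the lower end of that gap. Otherwise $\chi=\ell$ just below $b$, and $y_-=y(b,b)$. In both cases $y_-=Y(b)$. In particular $X>0$ on $(0,1)$.

If $b>0$ is the lower end of an interval of $\cC$, then
\beq
X(b^-)=TY(b)\geq-T\ell'(b)=X(b^+)\, .
\label{nojump}
\eeq
Since $X$ is non-decreasing, it is continuous at $b$.

{\it Uniqueness.} The argument above determines the solution just below a contact point $b>0$:
\begin{itemize}
\item[(a)] If $Y(b)=y(a,b)$ for some $a<b$, then $a\in\cC$ and $\chi$ is affine on $[a,b]$ with slope $-Y(b)$.
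\item[(b)] Otherwise a left neighborhood of $b$ lies in $\cC$, and $\chi=\ell$ there.
\end{itemize}
Two solutions agree on $[\qEA,1]$. Let $b$ be the smallest common contact point such that they agree on $[b,1]$. By (a) and (b), $b=0$.

{\it Existence.} Put $\chi=(1-q)/T$ on $[\qEA,1]$, and define $g$ by $g'=\chi^{-2}$ and $g(\qEA)=f(\qEA)$. Then $g\geq f$ on $[\qEA,1)$, and if $\qEA=0$ we are done. Otherwise extend $\chi$ to the left, keeping the following properties at the current left end $b$:
\beq
g(b)=f(b)\, ,\qquad\chi(b)=\ell(b)\, ,\qquad-\chi'(b^+)\geq Y(b)\, .
\label{invariant}
\eeq
The last one means that the affine continuation of $\chi$ gives $g\geq f$ on all of $[0,b]$. All three hold at $\qEA$ by its definition.

In case (a), continue affinely with slope $-Y(b)$ down to $a$. This line gives $g\geq f$ on $[0,b]$ with equality at $a$. So (\ref{invariant}) holds at $a$ if $a>0$.

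In case (b), $y(a,b)<-\ell'(b)$ for all $a<b$. Then $\ell$ is strictly concave on some interval $[b-\theta,b]$. Otherwise it would be strictly convex just below $b$, and its tangent at $b$ would give $g<f$ there. Case (b) persists at points $b'$ slightly below $b$: the inequality $y(a,b')<-\ell'(b')$ follows from concavity for $a\geq b-\theta$ and from continuity for $a\leq b-\theta$. Put $\chi=\ell$ on the largest interval $(b',b]$ on which case (b) holds. The function $\ell$ is concave there, and $g=f$. If $b'>0$, then (\ref{invariant}) holds at $b'$ by continuity, and $b'$ is in case (a).

Each step of type (a) either reaches $0$ or crosses a zero of $\ell''$. So the construction reaches $0$ in finitely many steps, with $g(0)=f(0)=0$. The resulting $\chi$ is concave with slopes in $[-1/T,0]$, and $X=-T\chi'$ solves (\ref{obstacle}). \epf

\section{The Limit of Vanishing Drive}
\label{limit}

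This section proves Theorem 2. For $z>0$ put $r(z)=\hat R(z)$ and
\beq
q(z)=\int p_z\,d\nu=\langle C\rangle_z\, ,\qquad G(z)=\int_{\mathbb R}p_zD\,d\omega=Tz+\langle f(C)\rangle_z+\int_{\mathbb R}p_z\Delta\,d\omega\, ,
\label{qG}
\eeq
where $\langle\cdot\rangle_z$ is the average over $t>0$ with density $ze^{-zt}$. The map $z\mapsto q(z)$ is an increasing bijection onto $(0,1)$, with inverse $z(q)=1/\tau(q)$. Define
\beq
X_n(q)=TM(z(q))\, ,\qquad\chi_n(q)=r(z(q))\, ,\qquad g_n(q)=G(z(q))\, .
\eeq
Along a subsequence $X_n$ converges pointwise to a non-decreasing function $X$. Let $\chi$ and $g$ be given by (\ref{chig}). I will show that $X$ solves (\ref{obstacle}), up to its values at jumps. By uniqueness, the conclusions then hold for the full sequence.

\subsection{Identification of the limit}

By Lemma 1, $S\geq c$ on $[1,2]$. So $q(2)\leq1-c$, and $M(2)\to1/T$ by (\ref{balance}). Thus $X=1$ near $q=1$, and $\chi>0$ on $[0,1)$.

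The measure $\partial_zp_z(\omega)\,dz$ is a probability measure, and its mass outside $[\omega/L,L\omega]$ is at most $2/L^2$. Hence (\ref{key}) implies
\beq
\int\!\!\int|\beta(\omega)-M(z)|\,\partial_zp_z(\omega)\,dz\,\nu(d\omega)\to0\, .
\label{smear}
\eeq
Together with (\ref{KK}), this shows that $\chi_n\to\chi$ uniformly. Since $r(z)\leq1/z$, the frequency $z(q)$ stays bounded when $q$ is bounded away from $1$.

Next I show that $g_n\to g$. By (\ref{betaD}), $1/r(z)-1/r(0)=\int_{\mathbb R}p_z\beta D\,d\omega$. Differentiating, and comparing with the derivative of (\ref{KK}), we obtain the exact identity
\beq
M(z)\Big[G'(z)-\frac{q'(z)}{r(z)^2}\Big]=\int_{\mathbb R}\partial_zp_z(\omega)\,\big[M(z)-\beta(\omega)\big]\Big[D(\omega)-\frac{S(\omega)}{r(z)^2}\Big]d\omega\, .
\eeq
The right side tends to zero in $L^1(dz)$ on bounded intervals. For $|\omega|\leq L$ this follows from (\ref{smear}), since $D\leq KL^2S$ and $1/r\leq z+\mu$. The frequencies $|\omega|>L$ contribute at most $K/L$. Let $q_0=\inf\{q:X(q)>0\}$. We conclude that $g_n'\to\chi^{-2}$ in $L^1$ on compact subsets of $(q_0,1)$.

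It remains to treat the values of $q$ near or below $q_0$, where $\delta=r(0)-r(z)$ is small. Since $R\geq0$,
\beq
|\hat R(i\omega)-r(0)|\leq\int_0^\infty R(t)\min(2,|\omega|t)\,dt\leq4\delta\max(1,|\omega|/z)\, ,
\eeq
and $z\leq1/r(z)-1/r(0)\leq K\delta$. For $|\omega|\leq z/\sqrt\delta$, eq. (\ref{eqS}) gives $D=S\,[r(0)^{-2}+O(\sqrt\delta)]$. The other frequencies have $p_z\leq\delta$ and contribute $O(\delta)$ to $q(z)$ and to $G(z)$. So $G(z)=q(z)/r(0)^2+O(\sqrt\delta)$. Using this for $q\leq q_0+\eta$ and letting $\eta\to0$, we get $g_n\to g$ on $[0,1)$. The convergence is locally uniform, because the $g_n$ are monotone and $g$ is continuous.

The obstacle comes from Jensen's inequality. Let $\dot q=zq'(z)=2\int p_z(1-p_z)d\nu$. Then $\dot q=\langle(C-q)(1-zt)\rangle_z$, so $\dot q^2\leq\langle(C-q)^2\rangle_z$ by the Cauchy--Schwarz inequality. For $x\geq0$ one has $f(x)-f(q)-f'(q)(x-q)\geq f_Pq^{P-2}(x-q)^2$. Therefore
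\beq
g_n(q)-f(q)\geq Tz+f_Pq^{P-2}\dot q^2\, .
\label{lowergap}
\eeq
In particular $g\geq f$.

For a bound in the other direction, write $\langle C^k\rangle_z$ as the average of $p_z(\omega_1+\dots+\omega_k)$ over independent frequencies with density $S$. Either all of them are below $z/L$ in modulus, or one is between $z/L$ and $Lz$, or one is above $Lz$. In the last case integrate over that frequency first. This gives
\beq
\langle C^k\rangle_z\leq Q(z/L)^k+k\,\nu([z/L,Lz])+k\pi zS(Lz)\, .
\eeq
Here $Q(z/L)\leq(1+L^{-2})q$, $\nu([z/L,Lz])\leq KL^2\dot q$ and $zS(Lz)\leq1/L$. For bounded $z$ we also have $z\leq K\dot q$, because $S\geq c$. Hence, for $q$ bounded away from $1$ and all $L\geq2$,
\beq
g_n(q)-f(q)\leq\eps+KL^2\dot q+K/L\, .
\label{uppergap}
\eeq

Suppose that $g>f$ on $[q_1,q_2]$. By (\ref{uppergap}), $\dot q\geq c$ on this interval, so $z(q_2)/z(q_1)$ is bounded. Also $\nu([z(q_1)/L,Lz(q_1)])\geq c$ for some fixed $L$. The second limit in (\ref{key}) then forces $M(z(q_2))-M(z(q_1))\to0$. So $X$ is constant on every gap of the contact set, and it solves (\ref{obstacle}).

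\subsection{The fluctuation-dissipation plot}

To prove (i), take any sequence of times $t=t_n>0$ and put $y_0=M(1/t)$. By (\ref{KK}),
\beq
\Phi(t)+y_0C(t)-r(z)-y_0q(z)=\int(y_0-\beta)(\cos\omega t-p_z)\,d\nu\, .
\label{line}
\eeq
For fixed $L$ this tends to zero uniformly in $z\in[1/Lt,L/t]$. To see it, use (\ref{key}) to replace $\beta$ by $M$ and to discard the frequencies in $[1/L't,L'/t]$, where $L'\gg L$. The lower frequencies, and the term $p_z$ at the higher ones, contribute $O(L^2/L'^2)$. On $[L'/t,\infty)$ the function $(M-y_0)S$ has supremum and total variation at most $2S(L'/t)/T$. Its integral against $\cos\omega t$ is therefore $O(1/L')$, by integration by parts.

Pass to a subsequence along which $y_0$, $C(t)$, $\Phi(t)$ and $q_\pm=q(L^{\pm1}/t)$ converge for all integers $L$, and use the same letters for the limits. By (\ref{line}), the point $(C,\Phi)$ and the graph of $\chi$ over $[q_-,q_+]$ lie on one line of slope $-y_0$. Since $R\geq0$,
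\beq
\chi(q_+)-e^{-L}/T\leq\Phi\leq e^{1/L}\chi(q_-)\, .
\eeq
If $y_0>0$, the point is thus within $O(1/L)$ of the graph for every $L$, so $\Phi=\chi(C)$. If $y_0=0$, then $q(1/t)\to0$ because $X>0$ on $(0,1)$, and (\ref{line}) gives $\Phi=\chi(0)$. In this case $C=0$, because $C(t)\leq Q(L/t)+K/L\leq(1+L^2)q(1/t)+K/L$. This proves the uniform convergence of the plot.

The function $\chi$ is continuous and strictly decreasing. Hence $C_n-\chi^{-1}(\min(\Phi_n,\chi(0)))\to0$ uniformly, and
\beq
-E_n=\int f(C_n)\,d\Phi_n\to\int_0^{\chi(0)}f(\chi^{-1}(\phi))\,d\phi=\frac1T\int_0^1f(q)X(q)\,dq\, .
\eeq

\subsection{The time scales}

The bounded case of (ii) was obtained after (\ref{uppergap}). If $[q_1,q_2]$ contains a contact point $b$, then $g-f\leq K(q-b)^2$ on this interval, because $g'$ is Lipschitz there. By (\ref{lowergap}) and Fatou's lemma,
\beq
\ln\frac{\tau_n(q_1)}{\tau_n(q_2)}=\int_{q_1}^{q_2}\frac{dq}{\dot q}\geq c\int_{q_1}^{q_2}\frac{dq}{\sqrt{g_n-f}}\to\infty\, .
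\eeq

Suppose finally that (iii) fails. Then $z(q_2)/z(q_1)$ is bounded by a fixed power of $1/\eps$ along a subsequence. Divide $[q_1,q_2]$ into sufficiently many equal parts, choose one and shrink it. In this way we may assume that $z(q_2)/z(q_1)\leq\eps^{-1/4}$ and that $[q_1,q_2]$ is in the interior of $\cC$.

By (\ref{lowergap}), $z$ and $\dot q$ tend to zero uniformly on $[q_1,q_2]$. So do $\rho(z)\leq K\dot q$ and $|Q(z)-q(z)|\leq\dot q$. Choose $q_1<q_3<q_4<q_2$, and put $z_1=z(q_1)$ and $z_2=z(q_4)/4$. Let $\cZ$ be the set of $B$-regular dyadic scales in $[z(q_3),z_2]$. The weight $\nu$ of this interval tends to $q_4-q_3$, while that of each dyadic scale in it tends to zero. By (\ref{irregular}), $|\cZ|\to\infty$ for a large fixed $B$.

Since $\nu([z(q_4),z(q_2)])\geq c$, we have $S(4z_2)\geq c/z(q_2)$. Therefore $\eps/[z_1S(4z_2)]^3\leq K\eps^{1/4}$, and Lemma 4 gives $X(q_3)=X(q_1)$. This contradicts the strict monotonicity in Theorem 1, and the proof of Theorem 2 is complete. \epf

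\section{RSB Solutions in Models with a Temperature $T_*$}
\label{models}

I now prove the Corollary. Using $f'=\ell^{-2}$, one checks by differentiation that
\beq
qf(q)\big[y(0,q)+\ell'(q)\big]=\frac q{\ell}-f\ell+qf\ell'=\int_0^quf(u)\ell''(u)\,du\, .
\eeq
The right side increases up to $q_I$, then decreases, and is negative at $q=1$. So it has a single zero $q_*$, with $q_*>q_I$.

Let $T\leq T_d$. Then $\qEA>0$, since $f'(0)=0$. The origin is isolated in $\cC$, because $\ell$ diverges there and $\chi$ does not. There is no gap between two positive contact points. On such a gap $g-f$ would rise and then fall, so $\ell-\chi$, which vanishes at both ends, would have a local maximum followed by a local minimum. This is impossible for a function that is first strictly convex and then strictly concave. Hence $\cC=\{0\}\cup[q_m,\qEA]$, and $X$ has the form (\ref{branch}).

By Theorem 1, $y(0,q_m)=Y(q_m)\geq-\ell'(q_m)$, so $q_m\leq q_*$. If $q_m<\qEA$, then $X$ is continuous at $q_m$, so $q_m=q_*$. In other words
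\beq
q_m=\min(q_*,\qEA)\, .
\eeq

It remains to locate the temperature at which $\qEA=q_*$. The function $f(q)-T^2q/(1-q)$ has only one positive maximizer. A second one, $a<\qEA$, would give equality in (\ref{slope}) with $b=\qEA$, and $\chi$ would be affine on an interval of $\cC$. So $\qEA(T)$ is continuous and non-increasing on $(0,T_d]$. It is strictly decreasing because $T=(1-\qEA)\sqrt{f'(\qEA)}$, and it tends to $1$ as $T\to0$.

At $T_d$ the solution is $X=1$, so $\qEA=q_m\leq q_*$. If equality held, the line $\chi=(1-q)/T_d$ would be tangent to $\ell$ at $q_*$. It would lie above $\ell$ just to the right of $q_*$, and $g<f$ there. Thus $\qEA(T_d)<q_*$, and $\qEA$ crosses $q_*$ exactly once, at $T_*\in(0,T_d)$. \epf

As an example take the $(3+15)$ model with $f(q)=q^2+q^{14}/10$, and put $x=q^{12}/10$. Then $\ell''$ has the sign of $3185x^2-546x+1$, and $y(0,q)+\ell'(q)$ has the sign of $91x^2-52x+1$. Both quadratics are positive at $x=0$ and negative at $x=1/10$. So the hypotheses of the Corollary hold, with $q_*\simeq0.874$ and $T_*\simeq0.178$, while $T_d\simeq0.500$. The roots $x\simeq0.170$ of the first quadratic and $x\simeq0.0199$ of the second correspond to two of the zero-temperature phase boundaries found for this family in \cite{Lang26}.

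In all models of this class the breaking point below $T_*$ is $m_{end}(T)=Ty(0,q_*)$, a straight line through the origin. An almost straight line was found numerically in \cite{Rizzo13} for the Ising model with $p=3$.

\section{Conclusions}
\label{conclusions}

For relaxational stationary states of mixed spherical models, the limit of vanishing drive is given by the obstacle problem (\ref{obstacle}). The effective temperatures, their ordering, the marginality condition and the hierarchy of time scales all follow from the dynamical equations. The end-point criterion of \cite{Rizzo13} results from two inequalities. Since the drive only heats the system, $X$ cannot jump downward where a continuous part begins. Since $g\geq f$, which is Jensen's inequality for the correlation, it cannot jump upward there either.

The main gap is the existence of relaxational states below $T_d$ at weak drive. A proof that the non-conservative forces of \cite{BBK00} produce such states would make Theorem 2 unconditional for that protocol. I have also proved only a lower bound on the relaxation time below $T_*$, and not the power law expected above it.

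Whether aging selects the same solution remains open, and there are reasons for caution. Numerical studies of quenches in mixed models suggest a persistent memory of the initial condition \cite{Folena20,Folena23}. Moreover Horner \cite{Horner96} found, for a particle dragged through a random potential, that the force can stay finite at vanishing velocity and that no ultrametric hierarchy then appears. A slow drive therefore need not be a weak one, and the present results apply only to the latter.

\end{document}
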